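# A Short Proof of the Causal Embedding Theorem

Claude

*Autonomous unpublished manuscript*

This note has three aims: (i) to explain what the known proofs of the Causal Embedding Theorem of Manjunath and de Clercq [1, Theorem 4] depend on, (ii) to prove the theorem in full, together with the two results of [1] on which it rests, from one elementary fact about compact spaces, and (iii) to record what the proof says about maps that are not invertible.

## 1 Detailed Motivation

Forecasting from data calls for coordinates in which the unknown dynamics can be reproduced. In Takens' theorem [11], these are delayed observations. In [1], they are two consecutive states of a driven system $x_{n+1}=g(u_n,x_n)$ whose input is an orbit of the unknown map $T$. Under two conditions on $g$, the Causal Embedding Theorem says that the dynamics of these pairs is a factor of the inverse-limit system of $T$, and is conjugate to it when $T$ is a homeomorphism. One map $H_2$ serves as the factor map for every $T$, continuous or not.

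Most of the work lies in showing that the present state is a continuous function $h$ of the past input. In [1], this is done through a set-valued encoding map, defined by nested intersections of images of the state space. Its values have to be identified with the states that lie on solutions, and it has to be shown upper semicontinuous [3, Lemmas 1 and 2]. One then passes to continuity in the Hausdorff metric [4], and returns from singletons to points by an isometry. The dynamics on pairs is constructed in a second theorem, and a third theorem checks that $H_2$ is a semi-conjugacy and, for a homeomorphism, injective. The later version with Steynberg [2] takes $h$ from [3] and keeps the remaining steps. Grigoryeva, Louw and Ortega [8, Section 3.2] simplify the setting by assuming invertibility from the outset, which leaves out the general case.

The continuity of $h$ is known in reservoir computing as the statement that echo states imply fading memory, and it goes back to Jaeger [5]. The treatment closest to ours is that of Ortega and Rossmannek [6, 7], who work with the set of all input sequences paired with their solutions. In [6], they relate this set to the global attractor of a system on a sequence space, and obtain hemicontinuity of the solution map in greater generality than is needed here. Their theorem can replace the first stage of the proof in [1], but it leaves the other two stages as they are.

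We use the set of input–solution pairs for all three stages, and need only that it is compact and invariant under translation of time. On a compact space, a continuous quantity that is determined by another is a continuous function of it. The two conditions on $g$ are both statements of this kind: the past input determines the state, and two consecutive states determine the input between them. They therefore give two continuous maps before $T$ has been chosen. The dynamics on pairs and the inverse of $H_2$ are then written down as formulas. No set-valued map, attractor or separate injectivity argument is needed, and neither is compactness of the inverse-limit space.

The ingredients are known. The fact about compact spaces is a textbook property of quotient maps [10, §§22 and 26], akin to the closed graph theorem. That uniqueness of solutions forces causality is standard (e.g., [9]), and recovering the input from two states is the idea of [1]. The contribution of this note is the reduction of the whole theorem to these observations.

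## 2 Preliminaries

We keep the conventions of [1]. Throughout, $U$ and $X$ are nonempty compact metric spaces, and products carry the product topology. A *dynamical system* $(U,T)$ is given by a surjection $T:U\to U$, which need not be continuous. An *orbit* is a sequence $\{u_n\}_{n\in\mathbb Z}$ with $u_{n+1}=Tu_n$ for all $n$.

Let $S$ and $S'$ be self-maps of spaces $V$ and $V'$. A continuous surjection $\phi:V\to V'$ with $\phi\circ S=S'\circ\phi$ is a *semi-conjugacy*, and $(V',S')$ is then a *factor* of $(V,S)$. If $\phi$ is a homeomorphism, it is a *conjugacy*.

Write $\overleftarrow U$ for the space of sequences $\overleftarrow u=(\ldots,u_{-2},u_{-1})$ in $U$. Deleting the last entry gives $r\overleftarrow u$, and appending $v\in U$ gives $\overleftarrow u v$. The *past at time $n$* of a bi-infinite sequence $\bar u=\{u_k\}$ is $\overleftarrow u^{\,n}:=(\ldots,u_{n-2},u_{n-1})\in\overleftarrow U$. The *inverse-limit system* of $(U,T)$ is

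$$
\widehat U_T:=\{\overleftarrow u\in\overleftarrow U: Tu_n=u_{n+1}\text{ for all }n\le -2\},\qquad
\widehat T(\overleftarrow u):=(\ldots,u_{-2},u_{-1},Tu_{-1}).
$$

Each point of $\widehat U_T$ can be continued forward by $T$, so $\widehat U_T$ is exactly the set of pasts of orbits.

## 3 Driven Systems and Their Runs

A *driven system* is a continuous map $g:U\times X\to X$. A *solution* for an input $\bar u\in U^{\mathbb Z}$ is a sequence $\{x_n\}_{n\in\mathbb Z}$ in $X$ with

$$
x_{n+1}=g(u_n,x_n)\qquad\text{for all }n\in\mathbb Z. \tag{1}
$$

The states that occur in solutions form the *reachable set* $X_U$. The system has the *unique solution property* (USP) if every input has exactly one solution. It is *SI-invertible* if $g(\cdot,x)$ is injective for every $x\in X$. Both properties survive restriction of the input space, so nothing is lost by taking the input space to be the phase space of $T$.

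**Definition 1.** A *universal semi-conjugacy* of $g$ is a continuous surjection $h:\overleftarrow U\to X_U$ such that

$$
h(\overleftarrow u v)=g(v,h(\overleftarrow u))\qquad\text{for all }\overleftarrow u\in\overleftarrow U,\ v\in U. \tag{2}
$$

**Definition 2.** Given $(U,T)$, let $Y_T\subset X_U\times X_U$ be the set of pairs $(x_{n-1},x_n)$, where $n\in\mathbb Z$ and $\{x_k\}$ is a solution for an orbit of $T$. The *induced system* $(Y_T,G_T)$ is given on these solutions by the rule $G_T(x_{n-1},x_n):=(x_n,x_{n+1})$.

We do not assume that $h$ exists or that the rule for $G_T$ is unambiguous. Both are proved below.

Call a sequence $\{(u_n,x_n)\}_{n\in\mathbb Z}$ that satisfies (1) a *run*, and let $K$ be the set of all runs. Since $g$ is continuous, $K$ is closed in $(U\times X)^{\mathbb Z}$ and hence compact. A time translate of a run is again a run.

For two maps $p$ and $q$ with the same domain, we say that $p$ *determines* $q$ if $p(z)=p(z')$ implies $q(z)=q(z')$.

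**Lemma 1.** *Let $p$ and $q$ be continuous maps from a compact space $Z$ into metric spaces. If $p$ determines $q$, then the map $p(z)\mapsto q(z)$ from $p(Z)$ onto $q(Z)$ is continuous.*

**Proof.** The preimage of a closed set $C$ is $p(q^{-1}(C))$, which is compact and therefore closed. ■

## 4 Universal Semi-Conjugacy and the Causal Embedding Theorem

Parts (ii) and (iii) below are Theorem 4 of [1]. The existence of $h$ and part (i) are what that theorem takes from Theorems 2 and 3 of [1].

**Theorem 1. (Causal Embedding Theorem.)** *Suppose the driven system $g$ has the USP and is SI-invertible. Then $g$ has exactly one universal semi-conjugacy $h$. Put $H_2(\overleftarrow u):=(h(r\overleftarrow u),h(\overleftarrow u))$. For every dynamical system $(U,T)$:*

*(i) $G_T$ is a well-defined self-map of $Y_T$.*

*(ii) $H_2$ maps $\widehat U_T$ continuously onto $Y_T$, and $H_2\circ\widehat T=G_T\circ H_2$ on $\widehat U_T$. Thus $(Y_T,G_T)$ is a factor of $(\widehat U_T,\widehat T)$.*

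*(iii) If $T$ is a homeomorphism, then so is $H_2:\widehat U_T\to Y_T$. Thus $H_2$ embeds $\widehat U_T$ in $X_U\times X_U$, and the two systems are conjugate.*

**Proof.** *Step 1: on $K$, the past $\overleftarrow u^{\,0}$ determines $x_0$.* Take runs $\{(u_n,x_n)\}$ and $\{(u'_n,x'_n)\}$ with $u_n=u'_n$ for $n<0$. Keep the states $x'_n$ for $n\le0$, and continue from $x'_0$ with the inputs $u_0,u_1,\ldots$. The result is a solution for $\bar u$, so $x'_0=x_0$ by the USP.

Since every input has a solution, $\overleftarrow u^{\,0}$ takes every value in $\overleftarrow U$. Lemma 1 therefore gives a continuous surjection $h:\overleftarrow U\to X_U$ with $h(\overleftarrow u^{\,0})=x_0$. In particular $H_2$ is continuous, and by translation of time every run satisfies

$$
h(\overleftarrow u^{\,n})=x_n,\qquad H_2(\overleftarrow u^{\,n})=(x_{n-1},x_n). \tag{3}
$$

Substituting (3) in (1) gives (2), because the input is arbitrary. If $h'$ also satisfies (2), then $\{h'(\overleftarrow u^{\,n})\}$ is a solution for each $\bar u$, so $h'=h$.

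*Step 2: on $K$, the pair $(x_{-1},x_0)$ determines $u_{-1}$.* This is SI-invertibility. Lemma 1 gives a continuous map $D:H_2(\overleftarrow U)\to U$ such that every run satisfies

$$
D(x_{n-1},x_n)=u_{n-1}. \tag{4}
$$

*Step 3: take the runs whose input is an orbit of $T$.* Their pasts make up $\widehat U_T$ and their pairs of consecutive states make up $Y_T$, so $H_2(\widehat U_T)=Y_T$ by (3). On these runs $u_n=TD(x_{n-1},x_n)$, so the rule for $G_T$ reads

$$
G_T(a,b)=\big(b,\;g(TD(a,b),\,b)\big), \tag{5}
$$

which proves (i). Both $\widehat T$ and $G_T$ advance $n$ by one, so (3) proves (ii). If $T$ is a homeomorphism, then by (3) and (4) the continuous map

$$
y\longmapsto(\ldots,\,T^{-2}Dy,\;T^{-1}Dy,\;Dy) \tag{6}
$$

is the inverse of $H_2:\widehat U_T\to Y_T$, which proves (iii). ■

Compactness was used only for $K$, which does not depend on $T$. This is why a discontinuous $T$, for which $\widehat U_T$ need not be compact, requires no additional argument.

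## 5 Forecasting and Non-Invertible Maps

The results of this section are consequences of the proof, and the hypotheses on $g$ remain those of Theorem 1. Like $H_2$, the map $D$ depends on $g$ alone. It places the induced system between $T$ and its inverse-limit system. The identity below is implicit in [1, Theorem 3], and Step 2 adds the continuity.

**Corollary 1.** *For every dynamical system $(U,T)$, the map $D:Y_T\to U$ is a semi-conjugacy from $(Y_T,G_T)$ to $(U,T)$. If $T$ is continuous, then so are $G_T$ and the readout $\Gamma:(x_{n-1},x_n)\mapsto u_n$ on $Y_T$.*

**Proof.** Along an orbit, (4) gives $DG_T(x_{n-1},x_n)=u_n=TD(x_{n-1},x_n)$. Since $T$ is surjective, every point of $U$ lies on an orbit, so $D(Y_T)=U$. The last assertion follows from (5) and $\Gamma=T\circ D$. ■

Thus $u_{n-1+k}=DG_T^{\,k}(x_{n-1},x_n)$ for all $k\ge0$. Forecasts made with the exact map $G_T$ are exact whether or not $H_2$ is an embedding. Only the past can be lost, and the next result says when it is retained.

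**Corollary 2.** *The map $H_2$ is injective on $\widehat U_T$ if and only if $G_T$ is injective. If $T$ is continuous, these conditions hold if and only if $H_2:\widehat U_T\to Y_T$ is a conjugacy.*

**Proof.** The map $\widehat T$ is injective because $r\circ\widehat T$ is the identity. So if $H_2$ is injective on $\widehat U_T$, then $G_T=H_2\circ\widehat T\circ H_2^{-1}$ is injective. Conversely, let $G_T$ be injective. On runs driven by orbits of $T$, the pair $(x_{-1},x_0)$ then determines all earlier pairs, and by (4) these determine $\overleftarrow u^{\,0}$. Hence $H_2$ is injective on $\widehat U_T$.

If $T$ is continuous, then $\widehat U_T$ is closed in $\overleftarrow U$ and hence compact. When $H_2$ is injective there, Lemma 1 with $p=H_2$ and $q$ the identity shows that its inverse is continuous. ■

For non-invertible $T$, the outcome depends on $g$. Both of the following systems are SI-invertible and have the USP.

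First take $X=\overleftarrow U$ and $g(v,x)=xv$. The only solution is $x_n=\overleftarrow u^{\,n}$, so $h$ is the identity and $H_2$ embeds $\widehat U_T$ for every $T$.

Next take $X=U$ and $g(v,x)=v$. The only solution is $x_n=u_{n-1}$, so $H_2(\overleftarrow u)=(u_{-2},u_{-1})$. If $Ta=Tb$ with $a\ne b$, then $\widehat U_T$ contains points ending in $(a,Ta,T^2a)$ and in $(b,Tb,T^2b)$, and these have the same image. Hence the hypothesis on $T$ in Theorem 1(iii) cannot simply be dropped. The remark after Definition 3 in [1], that such a $g$ causally embeds every dynamical system, should be read with that hypothesis.

## 6 Conclusions

The Causal Embedding Theorem follows from two observations about the runs of a driven system. The USP makes the state a function of the past input, and SI-invertibility makes the last input a function of two consecutive states. Both functions are continuous because the space of runs is compact. For inputs generated by a map $T$, the semi-conjugacy expresses the fact that the past and the pair of states are read from the same run. When $T$ is a homeomorphism, the last input recovers the whole past, and (6) gives the inverse of the conjugacy explicitly.
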